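\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title[Global solutions of scalar QCQP with any number of constraints]{Global solutions of scalar QCQP problems with any number of constraints through a higher order S-lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the global minima of quadratically constrained quadratic programs whose matrices are multiples of the identity (S-QCQP), with no restriction on the number $m$ of constraints or on the dimension $n$. The KKT conditions with a convex Lagrangian are known to do this for $m\le n$, and they may fail for $m>n$. We prove that, when they fail, optimality is certified by a homogeneous relation with nonnegative coefficients among the shifted objective and the constraints, of degree $\max\{2,m-n\}$. The result comes with an S-lemma for arbitrary systems of such functions, and it closes the gap of the SDP and SOCP relaxations. For each value of $m-n$, the degree is the smallest one that works in all dimensions.
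\end{abstract}
\maketitle

\section{Introduction}

The purpose of this paper is to characterize global optimality, for all $m,n\ge1$, in the problem
\begin{equation}\label{P}\tag{S-QCQP}
\begin{split}
&\text{Minimize}_{x\in\R^n}\ \ J(x):=a_J\|x\|^2+2b_J^Tx+c_J\\
&\text{s.t.}\ \ f_k(x):=a_k\|x\|^2+2b_k^Tx+c_k\le0,\quad k=1,\dots,m,
\end{split}
\end{equation}
where $a_J,a_k,c_J,c_k\in\R$ and $b_J,b_k\in\R^n$. Functions of this form will be called \emph{scalar quadratics}. The feasible set is denoted by $F$.

For a feasible $x^*$ and $\gamma\in\R^m_+$, the KKT conditions for global optimality read
\begin{equation}\label{KKT}\tag{KKT}
\begin{split}
&(i)\quad \nabla\Big(J+\sum_{k=1}^m\gamma_kf_k\Big)(x^*)=0,\\
&(ii)\quad \gamma_kf_k(x^*)=0,\quad k=1,\dots,m,\\
&(iii)\quad a_J+\sum_{k=1}^m\gamma_ka_k\ge0.
\end{split}
\end{equation}
We allow $\gamma=0$, as is needed when no constraint is active.

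Bednarczuk and Bruccola \cite[Theorem 9]{BB} proved that \eqref{KKT} characterizes the global minima when $m+1<n$, there is a Slater point, and (iii) holds for some $\gamma\ge0$. We drop the first hypothesis and weaken the second one.

\begin{assumption}\label{A}
The set $F$ has at least two points. Moreover, $a_J\ge0$ or $a_k>0$ for some $k\in\{1,\dots,m\}$.
\end{assumption}

The second part says that (iii) holds for some $\gamma\ge 0$. It can be arranged by adding one redundant constraint (Remark \ref{rem:A}). We set
\[
d:=\max\{2,\,m-n\}.
\]

Our main result, Theorem \ref{main}, is the following. Under Assumption \ref{A}, a feasible $x^*$ is a global minimizer if and only if \eqref{KKT} holds, or $m>n$ and $f_0:=J-J(x^*)$ satisfies an identity
\begin{equation}\label{REL}\tag{REL}
f_0^{\,d}+P_1(f_1,\dots,f_m)f_0^{\,d-1}+\dots+P_d(f_1,\dots,f_m)\equiv0,
\end{equation}
where each $P_j$ is a homogeneous polynomial of degree $j$ with nonnegative coefficients (possibly zero).

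Let us point out three features of this statement.
\begin{itemize}
\item The certificate is exact, and no nondegeneracy or closeness to the SDP bound is required. Finding it is a linear feasibility problem.
\item Its degree depends on $m-n$ only. Products of two functions suffice for $m\le n+2$.
\item For each value of $m-n\ge1$, no smaller degree works in all dimensions.
\end{itemize}

The range $m\le n$ is essentially known, and our contribution concerns $m>n$. For problems with a common definite Hessian, Beck proved strong duality for $m\le n-1$ in \cite{Beck1} and for $m\le n$ in \cite{Beck2}. Wang and Xia \cite{WX} obtained it, through an SOCP relaxation, also under a rank condition on the linear terms.

Further sufficient conditions for exactness or hidden convexity are given in \cite{WK}, \cite{XYW} and \cite{Huy}, and \cite{BB2} works in Hilbert spaces. These results identify instances without a duality gap. Such a gap can occur as soon as $m=n+1$.

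For larger $m$, the closest work is that of Xia, Yang and Wang \cite{XYW} on the farthest point in an intersection of balls. They show that a gap occurs only when the SDP bound equals a linear programming bound. They also prove that the problem is NP-hard, but solvable in polynomial time for fixed $m-n$. Our distinction between the two alternatives is a geometric form of their observation, and we claim no new complexity result. What we add is a multiplier rule for the instances with a gap.

Multiplying constraints is the idea behind the reformulation-linearization technique \cite{SA} and Handelman's theorem \cite{Han}. Burer \cite{Burer} applies it to ball constraints after introducing a variable for $\|x\|^2$, and obtains an exact relaxation for two balls and a general quadratic objective; see also \cite{KS}. We use the same lifting.

The Positivstellensatz \cite{Stengle} provides certificates for every polynomial problem. They involve sums of squares, and the general degree bounds, such as \cite{LPR}, grow very fast with $n$. Finite termination of a hierarchy based on products of facet inequalities is studied in \cite{AMP}: with a fixed linear multiplier, it holds exactly for products of simplices.

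Our proof combines two known tools. One is the system of Wachspress coordinates of a polytope \cite{Wach,Warren,WSHD}. The other is the retraction onto a convex set in Minkowski space, used in the study of cosmological time \cite{Bon}. We prove the versions that we need. Wachspress coordinates alone would give the degree $m-n+1$. To reach the sharp degree, we apply them in one more dimension and correct the signs with the retraction.

The paper is arranged as follows. Section 2 fixes the notation and collects the auxiliary results. Section 3 constructs a relation for any polyhedral cone contained in the Lorentz cone. In Section 4 we deduce the higher order S-lemma and the characterization of global minima. Section 5 deals with the SDP and SOCP relaxations. Section 6 contains an example and the lower bounds on the degree.

\section{Preliminaries}

On $E:=\R^{n+2}$, with elements $z=(x,t,s)$, consider the bilinear form and the cone
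\[
[z,z']:=\tfrac12(ts'+t's)-x^Tx',\qquad L:=\{z\mid ts\ge\|x\|^2,\ t\ge0,\ s\ge0\}.
\]
The form has signature $(1,n+1)$ and $L$ is its Lorentz cone. It is closed, convex and contains no line. We have $\inte L=\{z\in L\mid [z,z]>0\}$, and the following standard properties hold.
\begin{itemize}
\item[(L1)] $[z,z']\ge0$ for $z,z'\in L$, with strict inequality if $z,z'\in\inte L$.
\item[(L2)] If $z\in\inte L$ and $[z,\delta]=0$, then $[\delta,\delta]\le0$.
\end{itemize}

Put $\phi(x):=(x,\|x\|^2,1)$. The boundary $\partial L$ consists of the nonnegative multiples of the points $\phi(x)$ and of $(0,1,0)$. The positive multiples of the points $\phi(x)$ are dense in $\partial L$. To a scalar quadratic $f_k$ we attach the linear form
\begin{equation}\label{G}
G_k(x,t,s):=-(a_kt+2b_k^Tx+c_ks),\qquad\text{so that }G_k(\phi(x))=-f_k(x).
\end{equation}

\begin{definition}
A nonzero homogeneous polynomial $P(y_0,\dots,y_m)$ with nonnegative coefficients is a \emph{positive relation} among $f_0,\dots,f_m$ if $P(f_0(x),\dots,f_m(x))=0$ for all $x\in\R^n$. It is \emph{monic} if $P(1,0,\dots,0)=1$.
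\end{definition}

Thus \eqref{REL} is a monic positive relation of degree $d$. By homogeneity, the functions $f_k$ and $-f_k$, $k=0,\dots,m$, satisfy the same relations.

Besides the Farkas lemma and the separation theorem, we use two classical results.

\begin{theorem}[\cite{Rock}, Theorem 28.2, affine case]\label{KT}
Let $K$ be a convex set and let $g,g_1,\dots,g_m$ be affine functions. Suppose that $g_1,\dots,g_m\le0$ at some point of $\inte K$, and that $g\ge0$ wherever $g_1,\dots,g_m\le0$ on $K$. Then $g+\sum_k\gamma_kg_k\ge0$ on $K$ for some $\gamma\in\R^m_+$.
\end{theorem}

\begin{theorem}[\cite{Hoff}]\label{hoffman}
Let $Q$ be the nonempty solution set of a finite system of linear inequalities. There is a constant $H$ such that any point violating each inequality by at most $\varepsilon$ lies within distance $H\varepsilon$ of $Q$.
\end{theorem}

The next lemma describes the Wachspress weights of a simple cone. Property (iv) is their well known linear precision \cite{Warren,WSHD}.

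\begin{lemma}\label{wach}
Let $h_0,\dots,h_m$ be linear forms on $\R^D$, where $m+1\ge D\ge3$. Assume that any $D$ of them are independent and that all are positive at some point. Let $V$ contain one generator of each extreme ray of $K:=\{y\mid h_k(y)\ge0\ \forall k\}$. Write $u\sim v$ if $u,v\in V$ generate a two-dimensional face. Then there are polynomials $w_v$ and, for $u\sim v$, linear forms $\lambda_{vu}$ such that:
\begin{itemize}
\item[(i)] $w_v$ is a positive multiple of a product of $m+2-D$ forms $h_k$, and $\lambda_{vu}$ is a positive multiple of one form $h_k$;
\item[(ii)] $y-\sum_{u\sim v}\lambda_{vu}(y)u\in\R v$ for all $v\in V$ and $y\in\R^D$;
\item[(iii)] $w_v\lambda_{vu}=w_u\lambda_{uv}$;
\item[(iv)] $\sum_{v\in V}w_v(y)v\in\R y$ for all $y\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
The cone $K$ is pointed and full dimensional. By independence, the set $I(v):=\{k\mid h_k(v)=0\}$ has exactly $D-1$ elements. The neighbours $u$ of $v$ correspond bijectively to the indices $i\in I(v)$, through
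\[
I(u)=(I(v)\setminus\{i\})\cup\{j\},\qquad j\notin I(v).
\]
Here $h_i(u)>0$ and $h_j(v)>0$.

Let $\det(h_{I(v)},\ell)$ be the determinant of the forms indexed by $I(v)$ and a further linear form $\ell$. As functions of $\ell$, this determinant and $\ell(v)$ are linear, nonzero and have the same kernel. Hence $|\det(h_{I(v)},\ell)|=\omega_v|\ell(v)|$ for a constant $\omega_v>0$. Define
\[
w_v:=\omega_v\prod_{k\notin I(v)}h_k,\qquad \lambda_{vu}:=\frac{h_i}{h_i(u)}.
\]
Then (i) holds. Every $h_k$ with $k\in I(v)$ vanishes at the vector in (ii), which proves (ii).

Computing $\omega_v$ with $\ell=h_j$ gives
\[
w_v\lambda_{vu}=\frac{|\det(h_{I(u)\cup I(v)})|}{h_j(v)\,h_i(u)}\prod_{k\notin I(u)\cap I(v)}h_k .
\]
This is symmetric in $u$ and $v$, so (iii) holds. Finally, by (ii), (iii) and the antisymmetry of the exterior product,
\[
y\wedge\sum_vw_v(y)v=\sum_v\sum_{u\sim v}w_v(y)\lambda_{vu}(y)\,u\wedge v=0,
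\]
which is (iv).
\end{proof}

The last lemma is a finite version of the retraction in \cite{Bon}.

\begin{lemma}\label{retr}
For each nonempty finite set $\Pi\subset E$ there is a map $o:\Pi\to\conv\Pi$ such that, for all $p,p'\in\Pi$,
\[
p-o(p)\in L,\qquad [o(p')-o(p),\,p'-p]\le0 .
\]
The same holds with $o(p)-p\in L$ in place of $p-o(p)\in L$.
\end{lemma}

\begin{proof}
Fix $z_\circ\in\inte L$ and $\varepsilon>0$. Let $o_\varepsilon(p)$ maximize $[p+\varepsilon z_\circ-o,\,p+\varepsilon z_\circ-o]$ over the compact set
\[
\{o\in\conv\Pi\mid p+\varepsilon z_\circ-o\in L\}.
\]
This set contains $p$, so the maximum is positive, and $\ell:=p+\varepsilon z_\circ-o_\varepsilon(p)$ lies in $\inte L$. The first order optimality condition is therefore
\[
[\ell,\,o-o_\varepsilon(p)]\ge0\qquad\forall\,o\in\conv\Pi .
\]

Define $\ell'$ in the same way for $p'$, and put $\delta:=o_\varepsilon(p')-o_\varepsilon(p)$. Then $[\ell,\delta]\ge0\ge[\ell',\delta]$. Hence $\delta$ is orthogonal to a convex combination of $\ell$ and $\ell'$, and (L2) gives $[\delta,\delta]\le0$. Since $p'-p=\ell'-\ell+\delta$, we obtain $[\delta,p'-p]\le0$.

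Let $o$ be a limit point of the maps $o_\varepsilon$ as $\varepsilon\to0$. This proves the first statement. For the second, apply the first to $-\Pi$ and take the map $p\mapsto-o(-p)$.
\end{proof}

\section{Positive relations for general polyhedral cones}

In this section the forms $G_k$ are arbitrary. The following theorem is the core of the paper.

\begin{theorem}\label{key}
Let $G_0,\dots,G_m$ be linear forms on $E$. Suppose that
\[
O:=\{z\mid G_k(z)>0,\ k=0,\dots,m\}
\]
is nonempty and contained in $L$. Then $m>n$, and there is a nonzero homogeneous polynomial $P$ of degree $d$, with nonnegative coefficients, such that
\begin{equation}\label{vanish}
P(G_0(z),\dots,G_m(z))=0\qquad\text{whenever }[z,z]=0 .
\end{equation}
\end{theorem}

\begin{proof}
The closure of $O$ is $C:=\{z\mid G_k(z)\ge0\ \forall k\}$. It lies in $L$, so it contains no line. Thus the $G_k$ have no common zero other than $0$, and $m+1\ge n+2$.

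If $m=n+1$, we list one of the forms twice, and at the end we identify the two corresponding variables of $P$. This does not change $d=2$, and it keeps $P$ nonzero. So we may assume that $m\ge n+2$ and $d=m-n$.

\emph{Step 1: general position.} It suffices to prove the theorem for a sequence of tuples converging to $(G_0,\dots,G_m)$. Indeed, if the polynomials are normalized to have coefficient sum $1$, any limit point of them is nonzero and satisfies \eqref{vanish}.

Put $\Sigma:=\sum_kG_k$ and $G_k^\varepsilon:=G_k-\varepsilon\Sigma$, with $0<\varepsilon<1/(m+1)$. Suppose that $z\ne0$ and $G_k^\varepsilon(z)\ge0$ for all $k$. Summing gives $\Sigma(z)\ge0$, so all $G_k(z)\ge0$. These numbers are not all zero, so $\Sigma(z)>0$ and $z\in O\subset\inte L$.

Consequently $\min_kG_k^\varepsilon<0$ on the compact set $\{z\mid\|z\|=1\}\setminus\inte L$. For small $\varepsilon$, all $G_k^\varepsilon$ are also positive at a fixed point of $O$. Both properties survive small perturbations of the forms. Hence we may assume that
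\begin{equation}\label{generic}
\text{any $n+2$ of the $G_k$ are independent},\qquad C\setminus\{0\}\subset\inte L .
\end{equation}

\emph{Step 2: one more dimension.} On $E\times\R$ define $h_k(z,r):=G_k(z)+\eta_kr$. By \eqref{generic}, the determinant of any $n+3$ of these forms is a nonzero linear function of $\eta$. Choose $\eta$ so that none of these determinants vanishes, and apply Lemma \ref{wach} with $D=n+3$. The weights $w_v$ have degree $m-n-1=d-1$.

Exactly $n+2$ forms $h_k$ vanish at each $v\in V$. By \eqref{generic}, the last coordinate of $v$ is then nonzero. So we can choose the generators as
\[
v=\sigma_v(p_v,1),\qquad p_v\in E,\quad \sigma_v\in\{1,-1\}.
\]
Both signs occur, because $O\times\{0\}\subset\inte K$. The graph of a polytope is connected, so some pair $u\sim v$ has opposite signs.

For any $u,v\in V$ with $\sigma_u=1$ and $\sigma_v=-1$, the vector $u+v=(p_u-p_v,0)$ is a nonzero element of $K$. By \eqref{generic},
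\begin{equation}\label{cross}
p_u-p_v\in\inte L\qquad(\sigma_u=1,\ \sigma_v=-1).
\end{equation}

\emph{Step 3: the signs.} Apply the first statement of Lemma \ref{retr} to $\{p_v\mid\sigma_v=1\}$, and the second to $\{p_v\mid\sigma_v=-1\}$. Denote the image of $p_v$ by $o_v$, and set
\[
\ell_v:=\sigma_v(p_v-o_v)\in L,\qquad \mu_{uv}:=-\sigma_u\sigma_v[o_u-o_v,\,p_u-p_v].
\]
If $\sigma_u=\sigma_v$, then $\mu_{uv}\ge0$ by the lemma. If $\sigma_u=1$ and $\sigma_v=-1$, then $o_u-o_v$ is a convex combination of vectors of the form \eqref{cross}. It therefore lies in $\inte L$, and $\mu_{uv}=\mu_{vu}>0$ by (L1).

\emph{Step 4: the identity.} Let $z\neq0$ satisfy $[z,z]=0$. We evaluate $w_v$ and $\lambda_{vu}$ at $(z,0)$, where $h_k=G_k(z)$. By Lemma \ref{wach}(ii),
\[
(z,0)-\sum_{u\sim v}\lambda_{vu}\sigma_u(p_u,1)=\nu\,(p_v,1)
\]
for some $\nu\in\R$. The last coordinate gives $\nu=-\sum_{u\sim v}\lambda_{vu}\sigma_u$. Hence
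\begin{equation}\label{local}
z=\sum_{u\sim v}\lambda_{vu}\sigma_u(p_u-p_v)\qquad\forall\,v\in V.
\end{equation}
By Lemma \ref{wach}(iv), $\sum_vw_v\sigma_vp_v$ is a multiple of $z$. Using $\sigma_vp_v=\ell_v+\sigma_vo_v$ and then \eqref{local}, we get
\begin{align*}
0=\sum_vw_v\sigma_v[p_v,z]
&=\sum_vw_v[\ell_v,z]+\sum_v\sum_{u\sim v}w_v\lambda_{vu}\,\sigma_u\sigma_v[o_v,\,p_u-p_v]\\
&=\sum_vw_v[\ell_v,z]+\sum_{\{u,v\}:\,u\sim v}\mu_{uv}\,w_v\lambda_{vu}.
\end{align*}
In the last step we paired the terms $(u,v)$ and $(v,u)$ by Lemma \ref{wach}(iii).

By (L1), the linear form $[\ell_v,\cdot\,]$ is nonnegative on $C$. By the Farkas lemma, it is a nonnegative combination of the $G_k$. In view of Lemma \ref{wach}(i), the last line is thus $P(G_0(z),\dots,G_m(z))$, where $P$ is homogeneous of degree $d$, has nonnegative coefficients, and does not depend on $z$. Finally $P\neq0$, since $\mu_{uv}>0$ for an adjacent pair with opposite signs.
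\end{proof}

\section{Global minima characterization for any number of constraints}

We first prove the theorem of the alternative. It needs no assumption on the data.

\begin{theorem}[Higher order S-lemma]\label{slemma}
Let $f_0,\dots,f_m$ be scalar quadratics on $\R^n$. The system
\begin{equation}\label{strict}
f_k(x)<0,\qquad k=0,\dots,m,
\end{equation}
has no solution if and only if at least one of the following statements holds:
\begin{itemize}
\item[(a)] $\sum_{k=0}^m\gamma_kf_k\ge0$ on $\R^n$ for some $\gamma\in\R^{m+1}_+\setminus\{0\}$;
\item[(b)] $m>n$ and $f_0,\dots,f_m$ satisfy a positive relation of degree $d$.
\end{itemize}
\end{theorem}

\begin{proof}
A solution $x$ of \eqref{strict} contradicts (a). It also contradicts (b), because $P(-f_0(x),\dots,-f_m(x))>0$.

Assume that there is no solution. Define $G_k$ by \eqref{G} and $O$ as in Theorem \ref{key}. The open cone $O$ contains no point $\phi(x)$. By density, $O\cap\partial L=\emptyset$. Since $O$ is convex, either $O\cap L=\emptyset$ or $\emptyset\ne O\subset\inte L$.

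In the first case, the convex cone $\{(G_0(z),\dots,G_m(z))\mid z\in L\}$ does not meet $\inte\R^{m+1}_+$. Separation gives $\gamma\in\R^{m+1}_+\setminus\{0\}$ with $\sum_k\gamma_kG_k\le0$ on $L$. Evaluating at $\phi(x)$ yields (a). In the second case, Theorem \ref{key} yields (b), because $[\phi(x),\phi(x)]=0$.
\end{proof}

For $m>n$, the inconsistency of \eqref{strict} with $f_0=J-J(x^*)$ does not imply that $x^*$ is optimal, even when there is a Slater point. The reason is that $F$ may have isolated points. This is why the relation in the next theorem must be monic.

\begin{theorem}\label{main}
Let Assumption \ref{A} hold, let $\tau\in\R$, and put $f_0:=J-\tau$. Then $J\ge\tau$ on $F$ if and only if at least one of the following statements holds:
\begin{itemize}
\item[(a)] $f_0+\sum_{k=1}^m\gamma_kf_k\ge0$ on $\R^n$ for some $\gamma\in\R^m_+$;
\item[(b)] $m>n$ and $f_0,\dots,f_m$ satisfy a monic positive relation of degree $d$.
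\end{itemize}
In particular, $x^*\in F$ is a global minimizer of \eqref{P} if and only if \eqref{KKT} holds for some $\gamma\in\R^m_+$, or $m>n$ and \eqref{REL} holds.
\end{theorem}

\begin{proof}
A point $x\in F$ with $f_0(x)<0$ contradicts (a). It also contradicts (b), since
\[
P(-f_0(x),\dots,-f_m(x))\ge(-f_0(x))^d>0 .
\]

Conversely, let $J\ge\tau$ on $F$, and consider the polyhedron
\[
Q:=\{z\mid G_0(z)=1,\ G_k(z)\ge0,\ k=1,\dots,m\}.
\]
It contains no positive multiple of a point $\phi(x)$, for such an $x$ would be feasible with $f_0(x)<0$. It contains no positive multiple of $(0,1,0)$, for this would mean $a_J<0$ and $a_1,\dots,a_m\le0$. Also $0\notin Q$. Hence $Q\cap\partial L=\emptyset$, and convexity leaves two cases.

\emph{Case 1: $Q\cap L=\emptyset$.} By homogeneity, $-G_0\ge0$ at all points of $L$ where $G_1,\dots,G_m\ge0$. Take distinct $x,x'\in F$. The point $z:=\phi(x)+\phi(x')$ satisfies these inequalities. It lies in $\inte L$, because $[z,z]=\|x-x'\|^2>0$. By Theorem \ref{KT}, there is $\gamma\in\R^m_+$ with $-G_0-\sum_k\gamma_kG_k\ge0$ on $L$. This gives (a).

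\emph{Case 2: $\emptyset\ne Q\subset\inte L$.} Write $Q=Q_0+R$, where $Q_0\subset\inte L$ is a polytope and $R$ is the recession cone of $Q$. Since $L$ is a closed convex cone, $R\subset L$. Let $\mathbb B$ be the closed unit ball of $E$. By Theorem \ref{hoffman}, for small $\varepsilon>0$,
\begin{align*}
Q_\varepsilon&:=\{z\mid G_0(z)=1,\ G_k(z)\ge-\varepsilon,\ k=1,\dots,m\}\\
&\ \subset(Q_0+H\varepsilon\mathbb B)+R\subset L .
\end{align*}
The open cone
\[
\{z\mid G_0(z)>0,\ G_k(z)+\varepsilon G_0(z)>0,\ k=1,\dots,m\}
\]
contains $Q$, and its elements are positive multiples of points of $Q_\varepsilon$. So it is nonempty and contained in $L$.

Theorem \ref{key} shows that $m>n$ and provides a polynomial $\tilde P$ for the forms $G_0$ and $G_k+\varepsilon G_0$. Then
\[
P(y):=\tilde P(y_0,\,y_1+\varepsilon y_0,\dots,y_m+\varepsilon y_0)
\]
is a positive relation of degree $d$ among $f_0,\dots,f_m$. Moreover $P(1,0,\dots,0)=\tilde P(1,\varepsilon,\dots,\varepsilon)>0$. Dividing by this number gives (b).

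Finally, let $x^*\in F$ and $\tau=J(x^*)$. Then (a) holds with $\gamma$ exactly when all $\gamma_kf_k(x^*)$ vanish and $x^*$ minimizes the quadratic function $J+\sum_k\gamma_kf_k$ on $\R^n$. This is \eqref{KKT}.
\end{proof}

\begin{remark}\label{rem:A}
Neither part of Assumption \ref{A} can simply be deleted. If $F$ is a single point, the problem of minimizing $x_1$ subject to $\|x\|^2\le0$ is a counterexample.

If $a_J<0$ and all $a_k\le0$, then (a) and (b) both fail, as one sees from the terms of highest degree. In this case $J$ is bounded below on $F$ only if $F$ is bounded. After adding a ball that contains $F$ as a redundant constraint, Theorem \ref{main} applies with $m+1$ in place of $m$.
\end{remark}

\section{Closing the gap of the SDP and SOCP relaxations}

The SOCP relaxation of \eqref{P}, as in \cite{WX}, is
\begin{equation}\label{SOCP}\tag{SOCP}
\begin{split}
&\text{Minimize}_{x,t}\ \ a_Jt+2b_J^Tx+c_J\\
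&\text{s.t.}\ \ a_kt+2b_k^Tx+c_k\le0,\quad k=1,\dots,m,\qquad \|x\|^2\le t .
\end{split}
\end{equation}
The SDP relaxation replaces $t$ by $\operatorname{Tr}X$, with $X\succeq xx^T$. The two have the same value $v_{\rm SDP}$, since one can take $X=xx^T+n^{-1}(t-\|x\|^2)I$.

For fixed $\tau$, the existence of a monic positive relation of degree $d$ among $J-\tau,f_1,\dots,f_m$ is a linear feasibility problem in the $\binom{m+d}{d}$ coefficients of $P$. We call it $\mathrm{LP}(\tau)$.

\begin{corollary}
Let Assumption \ref{A} hold, and let $v^*:=\inf_FJ$ be finite. For every $\tau>v_{\rm SDP}$, the problem $\mathrm{LP}(\tau)$ is feasible if and only if $\tau\le v^*$. Hence either the SDP and SOCP relaxations are exact, or $m>n$ and
\[
v^*=\max\{\tau\mid \mathrm{LP}(\tau)\text{ is feasible}\}.
\]
\end{corollary}

\begin{proof}
Feasibility of $\mathrm{LP}(\tau)$ implies $\tau\le v^*$, as in the first paragraph of the proof of Theorem \ref{main}.

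If $a\|x\|^2+2b^Tx+c\ge0$ on $\R^n$, then $a\ge0$, so $at+2b^Tx+c\ge0$ whenever $t\ge\|x\|^2$. Thus statement (a) of Theorem \ref{main} implies $\tau\le v_{\rm SDP}$. For $v_{\rm SDP}<\tau\le v^*$, statement (b) must therefore hold.
\end{proof}

\section{Sharpness of the degree}

We begin with the smallest case in which \eqref{KKT} can fail.

\begin{example}
Let $n=1$, $m=2$ and
\[
J=x^2,\qquad f_1=-(x+2)(x-1),\qquad f_2=-(x-2)(x+1).
\]
Then $F=\{x\mid |x|\ge2\}$ and $x^*=2$ is a global minimizer. Conditions (i) and (ii) of \eqref{KKT} force $\gamma=(0,4/3)$, which violates (iii). With $f_0=x^2-4$, optimality is certified by
\[
f_0^2+\tfrac32(f_1+f_2)f_0+2f_1f_2\equiv0 .
\]
In contrast, there is no identity $f_0=S_0-S_1f_1-S_2f_2+S_3f_1f_2$ with nonnegative polynomials $S_i$ of any degree. Indeed, the nonzero summands have positive leading coefficients, so each has degree at most $2$. Then $S_3=0$ and $S_1,S_2$ are constants, which would give \eqref{KKT}.
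\end{example}

Our lower bounds hold for a wider class of certificates than the ones used above.

\begin{definition}
A \emph{product certificate of order $e$} for $f_0,\dots,f_m$ is a nonempty sum of products of $e$ factors that vanishes identically. Each factor must be a positive multiple of some $-f_k$, or a scalar quadratic that is nonnegative on $\R^n$ and not identically zero.
\end{definition}

Positive constants are admissible factors, so the order can always be increased. Statements (a) and (b) of Theorem \ref{slemma} give product certificates of orders $1$ and $d$, respectively.

\subsection{The degree $m-n$ is needed}

The linear functional in the next proof is the standard one from the Sherali--Adams lower bound for the pigeonhole principle \cite{DMR}. We transfer it to scalar quadratics.

\begin{theorem}\label{sharp}
Let $\kappa:=m-n\ge3$ and $m+1\ge\kappa(\kappa-1)$.
\begin{itemize}
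\item[(i)] There are scalar quadratics $f_0,\dots,f_m$ on $\R^n$ which are nowhere all nonpositive and which have no product certificate of order $\kappa-1$.
\item[(ii)] There is an instance of \eqref{P} with $a_J>0$ and a Slater point such that, at its global minimizers, \eqref{KKT} fails and there is no monic positive relation of degree less than $\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The construction.} Split $\{0,\dots,m\}$ into $\kappa$ blocks $B_1,\dots,B_\kappa$ of size at least $\kappa-1$. Colour the indices with $\kappa-1$ colours so that each block contains every colour. The affine space
\[
Y:=\Big\{y\in\R^{m+1}\ \Big|\ \sum_{i\in B_j}y_i=1,\ j=1,\dots,\kappa\Big\}
\]
has dimension $n+1$.

Let $\theta_1$ be the sum of $y_iy_{i'}$ over the pairs of distinct indices with the same colour. Let $\theta_2$ be the analogous sum over the pairs in the same block. On $Y$ we have $\theta_2=\frac12(\kappa-\|y\|^2)$. So $\theta:=\theta_1+T\theta_2$ has a negative definite quadratic part on $Y$ for a large $T>0$, which we fix.

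At a point of the polytope $Y_+:=Y\cap\R^{m+1}_+$, each block has a positive coordinate, and two of these $\kappa$ coordinates have the same colour. Hence $\theta>0$ on $Y_+$. By compactness, there is $\varepsilon>0$ such that
\begin{equation}\label{theta}
\theta(y)>0\qquad\text{for all }y\in Y\text{ with }y_0,\dots,y_m\ge-\varepsilon .
\end{equation}

Choose an affine bijection $\psi:\R^{n+1}\to Y$ such that $\theta(\psi(\xi))$ is a positive multiple of $1-\|\xi\|^2$. Put
\[
y(x):=\psi\Big(\frac{(2x,\ \|x\|^2-1)}{1+\|x\|^2}\Big),\qquad f_k(x):=-(1+\|x\|^2)(y_k(x)+\varepsilon).
\]
The points $y(x)$ are dense in the ellipsoid $Z:=\{y\in Y\mid\theta(y)=0\}$. The scalar quadratics are exactly the functions $(1+\|x\|^2)\,\ell(y(x))$ with $\ell$ affine on $Y$. In particular, the $f_k$ are scalar quadratics. By \eqref{theta}, they are nowhere all nonpositive.

\emph{Proof of (i).} Suppose that a product certificate of order $\kappa-1$ exists. We claim that the function $\ell$ of each factor is positive on $Y_+$. For $-f_k$ this is clear. For a nonnegative factor, $\ell$ is nonzero and nonnegative on $Z$, so it is positive strictly inside the ellipsoid, where $Y_+$ lies.

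By the Farkas lemma, each such $\ell$ agrees on $Y$ with an affine function that has nonnegative coefficients and a positive constant term. Dividing the certificate by $(1+\|x\|^2)^{\kappa-1}$, we obtain a polynomial $W(y)$ of degree at most $\kappa-1$ that vanishes on $Z$. Its coefficients are nonnegative and $W(0)>0$.

A polynomial that vanishes on the unit sphere is divisible by $1-\|\xi\|^2$. Therefore
\begin{equation}\label{ideal}
W=\theta\,W_0+\sum_{j=1}^\kappa\Big(\sum_{i\in B_j}y_i-1\Big)W_j,
\end{equation}
with $\deg W_0\le\kappa-3$ and $\deg W_j\le\kappa-2$ for $j\ge1$.

In each block, mark exactly one index of each colour. Call a set of indices a \emph{matching} if all of them are marked and no two share a block or a colour. For a monomial $y^\alpha$ of degree at most $\kappa-1$ with support $U$, define
\[
\Lambda(y^\alpha):=\begin{cases}\dfrac{(\kappa-1-|U|)!}{(\kappa-1)!}&\text{if $U$ is a matching},\\[2mm]0&\text{otherwise},\end{cases}
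\]
and extend $\Lambda$ linearly. No monomial of $\theta W_0$ is supported on a matching, so $\Lambda(\theta W_0)=0$. Moreover,
\[
\sum_{i\in B_j}\Lambda(y_iy^\alpha)=\Lambda(y^\alpha)\qquad\text{if }\deg y^\alpha\le\kappa-2 .
\]
Indeed, both sides vanish if $U$ is not a matching. If $U$ is a matching that meets $B_j$, only the index in $U\cap B_j$ contributes. If $U$ is a matching that misses $B_j$, there are $\kappa-1-|U|$ contributions, each equal to $(\kappa-2-|U|)!/(\kappa-1)!$.

Thus \eqref{ideal} gives $\Lambda(W)=0$. But $\Lambda$ is nonnegative on monomials and $\Lambda(1)=1$, so $\Lambda(W)\ge W(0)>0$. This contradiction proves (i).

\emph{Proof of (ii).} As $\|x\|\to\infty$, the point $y(x)$ tends to some $y^\infty\in Z$, and $a_k=-(y_k^\infty+\varepsilon)$. By \eqref{theta}, some $a_k$ is positive. Relabel the functions so that $a_0>0$. Take $J:=f_0$, with the constraints $f_1,\dots,f_m$.

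If there were no Slater point, Theorem \ref{slemma} applied to $f_1,\dots,f_m$ would give a product certificate of order $\max\{2,\kappa-1\}=\kappa-1$. So there is a Slater point. Since $J$ is coercive, a global minimizer $x^*$ exists, and $J(x^*)>0$ by (i).

Suppose that \eqref{KKT} holds, or that there is a monic positive relation of degree less than $\kappa$. Either one is a product certificate of order $\kappa-1$ for $J-J(x^*),f_1,\dots,f_m$. Substituting $J(x^*)-J=J(x^*)+(-f_0)$ and expanding gives one for $f_0,\dots,f_m$. This contradicts (i).
\end{proof}

\subsection{A lower bound in every dimension}

The terms of a positive relation of degree $d$ have degree at most $2d$ in $x$. We now show that arbitrary nonnegative polynomial multipliers, and in particular sums of squares, can save at most a factor of two.

\begin{theorem}\label{alln}
For all $m>n\ge1$ there are scalar quadratics $f_0,\dots,f_m$ for which \eqref{strict} has no solution, with the following property. In every identity
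\begin{equation}\label{psatz}
\sum_\alpha S_\alpha\prod_{k=0}^m(-f_k)^{\alpha_k}\equiv0,
\end{equation}
where the $S_\alpha$ are finitely many nonnegative polynomials, not all zero, some term has degree at least $m-n+2$.
\end{theorem}

\begin{proof}
Put $q:=m-n+2$ and $x'=(x_2,\dots,x_n)$, which is void if $n=1$. Define
\[
\rho_0:=(x_1-1)(q-x_1),\qquad \rho_i:=(x_1-i)(x_1-i-1),\quad i=1,\dots,q-1,
\]
and
\begin{align*}
-f_0&:=\rho_0-\|x'\|^2,\\
-f_i&:=\rho_i+\|x'\|^2-q(x_2+\dots+x_n),&&i=1,\dots,q-1,\\
-f_{q-2+j}&:=x_j,&&j=2,\dots,n .
\end{align*}
At a solution of \eqref{strict} we would have $\|x'\|^2<\rho_0<q^2$, hence $0<x_j<q$ for $j\ge2$. Then $\rho_0,\dots,\rho_{q-1}$ would all be positive, which is impossible.

Consider an identity \eqref{psatz} and discard its zero terms. Choose $u\in\R^{n-1}$ with positive entries such that no $S_\alpha(\,\cdot\,,u)$ is identically zero. Substitute $x'=\varepsilon u$. In each term, the lowest nonzero coefficient in $\varepsilon$ has the form
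\[
\tilde S_\alpha(x_1)\prod_{i=0}^{q-1}\rho_i(x_1)^{\alpha_i},\qquad \tilde S_\alpha\ge0,\quad\tilde S_\alpha\not\equiv0 .
\]
Its degree does not exceed the degree of the term.

For the terms of smallest order in $\varepsilon$, these polynomials add up to zero. Each of them is nonnegative at $x_1=1,\dots,q$. So each vanishes at these $q$ points and has degree at least $q$.
\end{proof}

\begin{corollary}
Let $e(n,m)$ be the least order such that every inconsistent system \eqref{strict} has a product certificate of that order. Then $e(n,m)=1$ for $m\le n$. For $\kappa=m-n\ge1$,
\[
\lceil\kappa/2\rceil+1\ \le\ e(n,m)\ \le\ \max\{2,\kappa\}.
\]
The upper bound is attained if $\kappa\le3$, and also if $n\ge\kappa^2-2\kappa-1$.
\end{corollary}

\begin{proof}
The upper bounds come from Theorem \ref{slemma}. A product certificate of order $e$ is an identity \eqref{psatz} with terms of degree at most $2e$, so Theorem \ref{alln} gives the lower bound. The two bounds coincide for $\kappa\le3$. The remaining case is Theorem \ref{sharp}(i).
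\end{proof}

\section{Conclusions}

The restriction $m+1<n$ of \cite{BB}, like the later restriction $m\le n$, can be removed from the characterization of global minima of \eqref{P}. For this, the KKT conditions must be complemented by one algebraic alternative, a monic positive relation of degree $\max\{2,m-n\}$. The same relation determines the optimal value whenever the SDP and SOCP relaxations are not exact.

The degree is optimal as a function of $m-n$. In the S-lemma it is also optimal within a factor of two for every pair $m>n$. We have not determined the exact value of $e(n,m)$ when $\kappa=m-n\ge4$ and $n<\kappa^2-2\kappa-1$.

\end{document}
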